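# Stochastic Proximal Estimation of Latent Variable Models at a Singular Solution: The Critical Step-Size Exponent 4/5

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimated correlation matrix of a set of latent factors is often singular. The stochastic proximal algorithm of Zhang and Chen (2022) admits such matrices in its parameter space. Its convergence theory excludes them, because the variance of the stochastic gradient is unbounded nearby. We determine what the algorithm does there. The setting is item factor analysis with exact posterior sampling, step size $\gamma_t=\mu t^{-\alpha}$, and a nondegenerate local minimizer whose correlation matrix has corank one. For $\alpha>4/5$ the algorithm converges locally. For $\alpha\le 4/5$, which includes the recommended value $0.51$, it almost surely fails to converge to this minimizer from any starting point. For $\alpha<4/5$, the Polyak–Ruppert average has error at least of order $n^{-\alpha/4}/\log n$ even when the iterates concentrate at the minimizer, and this order is exact in a two-factor model. A different gradient, computed from the same draws, restores local convergence for all $\alpha\in(1/2,1]$.

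## 1 Introduction

Models with several correlated latent variables are routinely fitted by marginal maximum likelihood. When numerical integration is too costly, a standard approach draws the latent variables from their posterior distribution and takes a step along the complete-data gradient (Gu & Kong, 1998; Cai, 2010).

Zhang and Chen (2022) extended this approach to constraints and non-smooth penalties. They write the factor correlation matrix as $\Sigma=BB^\top$, with $B$ lower triangular, so that every positive semi-definite correlation matrix is feasible. They also replace the Robbins–Monro step $1/t$ by the longer step $t^{-0.51}$ and average the iterates.

The estimate of $\Sigma$ need not be positive definite. If two factors are strongly correlated, their estimated correlation may be exactly one. When the true parameter lies on a smooth part of the boundary, the estimate does too with limiting probability $1/2$, under the usual regularity conditions (Chernoff, 1954; Self & Liang, 1987). The marginal likelihood is smooth in $B$ at such a point, so it is natural to ask whether the algorithm finds it.

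In this paper, we show that the answer depends on the step size. Near a singular solution, the iterates occasionally come very close to the set $\{\det B=0\}$, and the next step then has length of order one. These *bursts* occur at a rate of order
$$\gamma_t^{5/4}/\log(1/\gamma_t)$$
per iteration. The rate is summable exactly when $\alpha>4/5$, so the familiar condition $\sum\gamma_t^2<\infty$ is insufficient. A burst lasts on the order of $1/\gamma_t$ iterations, which makes the averaged estimator very slow.

Section 2 describes the estimation problem, and Section 3 describes the algorithm and related work. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2 Estimation of Latent Variable Models

### 2.1 Problem Setup

Consider binary responses $y_{ij}$ of $N\ge2$ individuals to $J$ items, with $K\ge2$ factors $\xi_i\sim N(0,BB^\top)$. Collect the item parameters in $\theta=(d_j,a_j)_{j\le J}$ and put
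$$L_i(\theta,\xi)=\prod_{j=1}^J\frac{\exp\{y_{ij}(d_j+a_j^\top\xi)\}}{1+\exp(d_j+a_j^\top\xi)} .$$
With $\beta=(\theta,B)$, the objective function is $F(\beta)=h(\beta)+g(\theta)$, where
$$h(\beta)=-\sum_{i=1}^N\log \mathbb E_{z\sim N(0,I)}L_i(\theta,Bz)+R_1(\theta). \tag{2.1}$$
Here $R_1$ is a ridge penalty, possibly zero. The function $g$ is convex and Lipschitz on a closed convex set $\Theta$, and is $+\infty$ outside it. This covers confirmatory models, Lasso and elastic net penalties, and known item parameters.

The parameter space $\mathcal B$ consists of all $\theta\in\Theta$ and all lower triangular $B$ whose rows $b_k\in\mathbb R^k$ have unit length. A point is *stationary* if $-\nabla_\theta h\in\partial g(\theta)$ and each $\nabla_{b_k}h$ is a multiple of $b_k$.

We write $s=b_{KK}$. By (2.1), $h$ is smooth everywhere and even in $s$. Jensen's inequality gives $0\le h\le C(1+\|\theta\|^2)$ on $\mathcal B$.

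### 2.2 Example: The Correlation of Two Factors

Let $K=2$ and let $\theta$ be known. Then $h=h_0(\rho)$, where $\rho=b_{11}b_{21}$ is the factor correlation. The identity $\frac{d}{d\rho}\mathbb EL_i=\mathbb E\,\partial_1\partial_2L_i$ (Price, 1958) shows that $h_0$ is continuously differentiable on $[-1,1]$. We will consider data for which
$$h_0'(\rho)<0\quad\text{for all }\rho\in[-1,1]. \tag{2.2}$$
The likelihood is then strictly increasing, and $\hat\rho=1$.

For instance, take one item per factor, with zero intercepts and positive loadings. The probability $\pi(\rho)$ that the two responses agree has positive derivative. Condition (2.2) holds exactly when the observed proportion of agreements exceeds $\pi(1)$. This event has positive probability for every $N$ and every true correlation.

## 3 Stochastic Proximal Algorithm

### 3.1 General Algorithm

For nonsingular $B$, the complete-data objective is
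$$H(\xi,\beta)=-\sum_i\log L_i(\theta,\xi_i)+N\log|\det B|+\tfrac12\sum_i\|B^{-1}\xi_i\|^2+R_1(\theta).$$

**Algorithm 1** (Zhang & Chen, 2022). Start from $\beta_1\in\mathcal B$. For $t=1,2,\dots$, perform two steps.

1. *Stochastic step.* Draw $\xi$ from its posterior distribution under $\beta_t$, and set $G=\nabla_\beta H(\xi,\beta_t)$.
2. *Proximal step.* Update a diagonal matrix $D_t$ to $D_{t+1}$, and choose, measurably,
$$\beta_{t+1}\in\arg\min_{\beta\in\mathcal B}\Big\{g(\theta)+G^\top(\beta-\beta_t)+\frac1{2\gamma_t}\|\beta-\beta_t\|^2_{D_{t+1}}\Big\}.$$

The output is $\bar\beta_n=n^{-1}\sum_{t\le n}\beta_t$. We also consider $\bar\Sigma_n=n^{-1}\sum_{t\le n}B_tB_t^\top$, which is unaffected by sign changes in the columns of $B_t$. A fixed burn-in changes none of our results.

**Remark 1 (The gradient near a singular matrix).** By Fisher's identity, $G$ has conditional mean $\nabla h(\beta_t)$. With $z_i=B^{-1}\xi_i$, its $B$-block is the lower triangular part of
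$$B^{-\top}\Big(NI-\sum_iz_iz_i^\top\Big). \tag{3.1}$$
In particular, its $s$-component is $(N-\sum_iz_{iK}^2)/s$.

**Remark 2 (Origin of the exponent).** The following heuristic is not used in the proofs. Each step pulls $s$ toward zero by about $\gamma|s|$ and adds centered noise of size $\gamma/|s|$. These effects balance at $|s|\approx\gamma^{1/4}$, where the pull reduces $|s|$ by about $\gamma^{5/4}$ per step. Centered noise can restore $\mathbb E|s|$ only through jumps across zero. Such jumps have sizes between $\sqrt\gamma$ and $1$, and all dyadic scales contribute about equally. Jumps of order one therefore have rate about $\gamma^{5/4}/\log(1/\gamma)$.

### 3.2 Comparison with Related Work

**Convergence theory.** The analyses of Atchadé et al. (2017), Duchi and Ruan (2018), Majewski et al. (2018) and Baey et al. (2023) concern gradient noise that is controlled near the solution. So does that of Zhang and Chen (2022), whose condition H2 fails at a singular $B$.

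Recent work allows the variance to grow with distance (Fazla et al., 2026; Wu, 2026), or studies spikes caused by multiplicative instability (Gess & Heydecker, 2026). In our problem the variance diverges on approaching the solution. We know of no earlier convergence criterion for Algorithm 1 in this situation.

**Centered and non-centered parameterizations.** Small latent variances are known to slow down EM and Gibbs sampling, and working with $z_i$ in place of $\xi_i$ is a known remedy (Meng & van Dyk, 1998; Papaspiliopoulos et al., 2007). The corresponding contrast between score-function and pathwise gradients is reviewed by Mohamed et al. (2020). Proposition 4.4 applies this idea.

**Proof techniques.** We use Lyapunov functions in the manner of Lamperti (1960), a discrete form of Tanaka's formula, and the Moreau envelope argument of Davis and Drusvyatskiy (2019).

## 4 Theoretical Properties

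The data are fixed, and $\mathcal F_t$ denotes the history up to the computation of $\beta_t$ and $D_t$. We impose two conditions on the algorithm and three on a point $\beta^*=(\theta^*,B^*)$.

- **H1.** Sampling is exact, and $\gamma_t=\mu t^{-\alpha}$ with $\mu>0$ and $1/2<\alpha\le1$.
- **H2.** The diagonal entries of $D_t$ lie in $[c_1,c_2]\subset(0,\infty)$ and change by at most $c_2/t$ at step $t$. Every $B_t$ is almost surely nonsingular.
- **H3.** $b^*_{KK}=0$, and $b^*_{kk}\ne0$ for $k<K$.
- **H4.** $\beta^*$ is a strict local minimizer of $F$ on $\mathcal B$ and an isolated stationary point.
- **H5.** $\kappa:=\partial_s^2h(\beta^*)-b_K^{*\top}\nabla_{b_K}h(\beta^*)>0$.

Condition H2 allows $D_{t+1}$ to depend on the current draw, and does not require $D_t$ to converge. It holds for constant $D_t$ and for the quasi-Newton rule of Zhang and Chen, which averages truncated numbers. Nonsingularity is needed for $G$ to be defined. Under either rule it follows from that of $B_1$, since a diagonal entry can vanish only if the draw lies in one of finitely many proper algebraic sets.

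Condition H3 describes a generic singular correlation matrix $\Sigma^*=B^*B^{*\top}$. In H5, $\kappa$ is the second derivative of $h$ along the sphere in the direction of $s$. It is nonnegative under H4, so H5 excludes only a degenerate case.

The conditions are preserved when $B^*$ is replaced by $B^*S$, with $S$ a diagonal sign matrix. Define
$$\operatorname{dist}(\beta)=\min_S\|\beta-(\theta^*,B^*S)\|.$$
Then $\operatorname{dist}(\beta_t)\to0$ if and only if $(\theta_t,B_tB_t^\top)\to(\theta^*,\Sigma^*)$.

**Theorem 4.1.** *Suppose that H1–H5 hold.*

*(a) If $\alpha\le4/5$, there is $r>0$ such that, from every starting point,*
$$\limsup_{t\to\infty}\operatorname{dist}(\beta_t)\ge r\quad\text{almost surely}.$$

*(b) If $\alpha>4/5$, then for every $\zeta>0$ there is $r>0$ such that, for all large $m$,*
$$\mathbb P(\beta_t\to\beta^*\mid\mathcal F_m)\ge1-\zeta\quad\text{on }\{\|\beta_m-\beta^*\|\le r,\ \gamma_m/|s_m|\le r\}.$$

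The condition on $s_m$ in (b) excludes a start so close to singularity that the very next step is large.

Part (a) leaves open the possibility that the iterates are near the solution most of the time, so that averaging helps. The next theorem bounds how much it can help.

**Theorem 4.2.** *Suppose that H1–H5 hold and $\alpha<4/5$. There is $c>0$ such that, almost surely on the event $\{n^{-1}\sum_{t\le n}\operatorname{dist}(\beta_t)^2\to0\}$,*
$$\min\big\{\operatorname{dist}(\bar\beta_n),\ \|\bar\Sigma_n-\Sigma^*\|\big\}\ge c\,\frac{n^{-\alpha/4}}{\log n}\quad\text{for all large }n.$$

In the example of Section 2.2, both conclusions become global and the rate is exact.

**Theorem 4.3.** *Let $K=2$ and let $\theta$ be known. Suppose that H1, H2 and (2.2) hold, with $\alpha<1$. From every starting point,*
$$\mathbb P(\rho_t\to\hat\rho)=\begin{cases}0,&\alpha\le4/5,\\1,&\alpha>4/5.\end{cases}$$
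*If $\alpha<4/5$, the average $\bar\rho_n=n^{-1}\sum_{t\le n}\rho_t$ converges almost surely to $\hat\rho$, and*
$$\mathbb E|\bar\rho_n-\hat\rho|\asymp\frac{n^{-\alpha/4}}{\log n}.$$

At $\alpha=0.51$ this order is $n^{-0.1275}/\log n$. In the regular case, Zhang and Chen bound the root mean squared error by a multiple of $n^{-0.245}$.

The failure comes from the form (3.1) of the gradient, and it can be removed without changing the sampler.

**Proposition 4.4.** *Replace the $B$-block of $G$ by the lower triangular part of*
$$-\sum_i\nabla_\xi\log L_i(\theta,\xi_i)\,z_i^\top .$$
*Under H1–H4, the conclusion of Theorem 4.1(b) then holds for every $\alpha\in(1/2,1]$, without the condition on $s_m$.*

## 5 Concluding Remarks

At a nondegenerate singular solution of corank one, the admissible step-size exponents for Algorithm 1 shrink from $(1/2,1]$ to $(4/5,1]$. Whether the estimate is singular is not known before the computation. When strong factor correlations are plausible, the gradient in Proposition 4.4 allows long steps to be retained.

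Our results are asymptotic, and their constants depend on the data. They assume exact posterior draws, which is one of the two cases in the theory of Zhang and Chen. Markov chain sampling, corank two or more, and the case $\kappa=0$ remain open.

## Appendix A: One-Step Estimates

Constants $c,C>0$ do not depend on time or on the current state. All estimates are for sufficiently large $t$. We often drop the index $t$, use a prime for time $t+1$, and write $\mathbb E_t,\mathbb P_t$ for conditioning on $\mathcal F_t$.

Let $\delta$ be the entry of $D$ that belongs to $s$, and put
$$\ell=\gamma^{1/4},\qquad v=\frac\gamma{|s|},\qquad u=\frac s\ell,\qquad p=\frac v\ell=\frac{\sqrt\gamma}{|u|},$$
$$x=s\sqrt{\frac{\delta}{N\gamma}},\qquad q=(|s|\vee\gamma)\,1\{|x|\le2\}.$$
Thus $v$ is the scale of the next step, and $1/t\le C\gamma\le Cv$. The quantity $q$ will measure the chance of an imminent burst. For the current draw, put
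$$X=\frac1N\sum_iz_{iK}^2,\qquad Z_0=1+\sum_i\sum_{k<K}z_{ik}^2,\qquad Z=Z_0+NX.$$

Let $U_0$ be a closed ball in $\mathcal B$ around $\beta^*$, of radius $r_0$. Choose it so that $|b_{kk}|\ge c$ on $U_0$ for $k<K$, and so that $\beta^*$ is the only minimizer and the only stationary point in $U_0$. Let $U$ be a concentric closed ball of radius at most $r_0/2$, small enough for part (c) below.

**Lemma A.1.** *Let $\beta\in U_0$.*

*(a) The conditional density of $(z_i)$ relative to the standard normal law is at most $C$, and is bounded below on bounded sets. In particular, every conditional moment of $Z$ is bounded.*

*(b) We have $\|\theta'-\theta\|\le C\gamma Z$ and $\|\beta'-\beta\|\le CvZ$. For each row $b$, with $D$ restricted to that row,*
$$b'=b-\gamma P\,G_b+O(v^2Z^2),\qquad P=D^{-1}-\frac{D^{-1}bb^\top D^{-1}}{b^\top D^{-1}b}. \tag{A.1}$$
*Moreover,*
$$\tilde s:=s+\frac{N\gamma(X-1)}{\delta's}=(1+\lambda)s',\qquad 1+\lambda\ge0,\quad|\lambda|\le CvZ. \tag{A.2}$$

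*(c) We have $\mathbb E_ts'-s=-\kappa_t\gamma s+O(v^2)$, where $|\kappa_t|\le C$, and $\kappa_t\ge c$ if $\beta\in U$.*

*(d) With conditional probability at least $c$, both $Z\le C$ and $|s'|\ge c(v\wedge1)$. If $|s|\le\ell$ and $v\le\ell$, then $\mathbb E_t(s'-s)^2\ge cv^2$.*

*Proof.* (a) The density is $\prod_iL_i(\theta,Bz_i)/\mathbb EL_i$. Each $L_i$ is continuous with values in $(0,1]$, and $U_0$ is compact.

(b) We have $\|G_\theta\|\le CZ$, and $\|G_B\|\le CZ/|s|$ by (3.1). Comparing the proximal objective at $\theta'$ and at $\theta$ bounds $\|\theta'-\theta\|$.

The row $b'$ is a $D'$-nearest point of the sphere to $b+e$, where $e=-\gamma D'^{-1}G_b=O(vZ)$. Hence $\|b'-b\|\le C\|e\|$. The Lagrange condition is $D'(b'-b-e)+\lambda_0b'=0$, so $|\lambda_0|\le C\|e\|$ and
$$b'-b=e-\lambda_0D'^{-1}b+O(\|e\|^2).$$
Since $b^\top(b'-b)=-\|b'-b\|^2/2$, we get $\lambda_0=b^\top e/(b^\top D'^{-1}b)+O(\|e\|^2)$. Replacing $D'$ by $D$ costs $O(vZ/t)=O(v^2Z)$, which proves (A.1).

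The last coordinate of the Lagrange condition is (A.2), with $\lambda=\lambda_0/\delta'$. Also $s'\tilde s\ge0$, since otherwise changing the sign of $s'$ would give a nearer point.

(c) Take expectations in (A.1) for $b=b_K$. This gives the formula with
$$\delta\kappa_t=\frac{\partial_sh}{s}-\frac{b^\top D^{-1}\nabla_bh}{b^\top D^{-1}b}.$$
The right side is bounded because $h$ is smooth and even in $s$. By stationarity of $\beta^*$, it tends to $\kappa$ as $\beta\to\beta^*$, uniformly in $D$.

(d) Use the event $\{2\le X\le3,\ Z_0\le2\}$. On it, $|\tilde s|\ge|\tilde s-s|\ge cv$, so $|s'|\ge cv/(1+Cv)$. Also $|s'-\tilde s|\le Cv(|s|+Cv)$, which is $o(v)$ when $|s|,v\le\ell$. ∎

The next lemma bounds the probability of landing close to singularity from both sides.

**Lemma A.2.** *(a) Let $\beta\in U_0$. If $|x|\le2$, then $\mathbb P_t(|s'|\le w)\le Cwq/\gamma$ for all $w\ge\gamma$. For every value of $x$,*
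$$\mathbb E_t\big[(v'\wedge1)1\{|x'|\le5/4\}\big]\le Cq\log t+C\gamma^4, \tag{A.3}$$
$$\mathbb E_t\big[(v'\wedge1)^21\{v'>\ell'\}\big]\le Cq+C\gamma^4. \tag{A.4}$$

*(b) Let $\epsilon>0$ be a sufficiently small constant. If $\beta_t\in U$, $v_t\le\epsilon$ and $\gamma_t\le w\le\gamma_t^{2/3}$, then*
$$\mathbb P_t\Big(w\le|s_{t+3}|\le2w,\ \max_{1\le i\le3}\|\beta_{t+i}-\beta_t\|\le r_0/8\Big)\ge c\,\frac{wq_t}{\gamma_t}.$$

*Proof.* (a) Suppose $|x|\le2$, and put $\zeta=wq/\gamma=w/(v\wedge1)$. By (A.2), $|s'|\le w$ implies
$$\frac{Nv}{\delta'}\Big|X-1+x^2\frac{\delta'}\delta\Big|=|\tilde s|\le Cw(1\vee v)Z.$$
Since $x^2/t\le C|s|\le C\zeta$, it follows that $|X-1+x^2|\le C\zeta Z$.

We may assume $\zeta$ is small, as the bound is otherwise trivial. Using $Z\le Z_0+N+N|X-1+x^2|$, we obtain $|X-1+x^2|\le C\zeta Z_0$. Under the standard normal law, $X$ is independent of $Z_0$, and it has a bounded density because $N\ge2$. Lemma A.1(a) therefore bounds the probability by $C\zeta$.

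Consequently $\mathbb P_t(v'\ge a)\le Cq/a$ for $0<a\le1$. Integration gives (A.4). It also gives (A.3), because $|x'|\le5/4$ implies $v'\ge c\sqrt\gamma$.

For the remaining case, rewrite (A.2) as
$$(1+\lambda)x'=\{1+O(1/t)\}\Big\{x+\frac\delta{\delta'}\frac{X-1}x\Big\}. \tag{A.5}$$
If $|x|>2$, the right side has absolute value at least $1.4$. Then $|x'|\le5/4$ requires $\lambda\ge0.1$, and hence $Z\ge c\gamma^{-1/2}$. This has probability $O(\gamma^4)$. Since $v'>\ell'$ implies $|x'|\le5/4$, both bounds follow.

(b) Assume $|x_t|\le2$, as otherwise $q_t=0$. Define $\chi$ by $X=1+|x|(\chi-|x|)$. If $|x|\le2$, $0<\chi\le2$ and $Z_0\le2$, then (A.5) gives
$$|x'|=\{1+O(v)\}\,|\chi+O(1/t)|.$$
Require $Z_0\le2$ at three successive steps, together with the following.

| Step | Range of $\chi$ | Consequence | Probability at least |
|---|---|---|---|
| 1 | $[1.525,1.535]$ | $\lvert x_{t+1}\rvert\in[1.52,1.54]$ | $c\lvert x_t\rvert$ |
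| 2 | $[0.925,0.935]$ | $\lvert x_{t+2}\rvert\in[0.92,0.94]$ | $c$ |
| 3 | $[1.25,1.75]\cdot w\sqrt{\delta/(N\gamma)}$ | $\lvert s_{t+3}\rvert\in[w,2w]$ | $cw/\sqrt\gamma$ |

The consequences hold because $v\le\epsilon$ at the first step, $v=O(\sqrt\gamma)$ afterwards, and $1/t=o(w/\sqrt\gamma)$. At each step $X$ ranges over an interval inside $[0.05,2]$, so Lemma A.1(a) gives the probabilities. The total displacement is at most $C\epsilon\le r_0/8$. Finally, $|x_t|/\sqrt\gamma\asymp q_t/\gamma$. ∎

**Lemma A.3.** *Let $\varphi\in C^3(\mathbb R)$ be even and strictly increasing on $[0,\infty)$. Suppose $\varphi''(0)>0$ and that $u\varphi'(u)$, $\varphi''$ and $\varphi'''$ are bounded. There is $u_0\in(0,1]$ such that, for $\beta\in U_0$,*
$$\mathbb E_t\varphi(u')-\varphi(u)\ge c(p\wedge1)^2\ge c\gamma\qquad\text{if }|u|\le u_0,$$
*and, uniformly over $|u|>u_0$,*
$$\mathbb E_t\varphi(u')-\varphi(u)=\gamma\Big\{-\kappa_tu\varphi'(u)+\frac{\sigma_t^2\varphi''(u)}{2u^2}+o(1)\Big\}+O(1/t),$$
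*where $\sigma_t^2=\mathbb E_t(s'-s)^2/v^2\le C$.*

*Proof.* Replacing $u'=s'/\ell'$ by $s'/\ell$ changes $\varphi(u')$ by $O(1/t)$. The increment $(s'-s)/\ell$ has mean $-\kappa_t\gamma u+O(\ell p^2)$, second moment $\sigma_t^2p^2$, and third absolute moment $O(p^3)$. Since $p^2=\gamma/u^2$, Taylor's formula gives the second assertion.

Let $|u|\le u_0$ and $p\le p_0$, with $u_0,p_0$ small. Taylor's formula, Lemma A.1(d) and $1/t\le Cu^2p^2$ bound the drift below by
$$\{c-C(u_0^2+\ell+p_0)\}\,p^2\ge cp^2/2 .$$

If $p>p_0$, then $\varphi(u)=\varphi(0)+O(\gamma)$. By Lemma A.1(d), $|u'|\ge cp_0$ with probability at least $c$. Since $\varphi\ge\varphi(0)$, the drift is at least a positive constant. ∎

## Appendix B: The Rate of Bursts

Let $\varphi_1(u)=u^2/(1+u^2)$ and define
$$f_t=\tanh|u_t|+A\varphi_1(u_t),\qquad W_t=|s_t|+\eta_0\ell_t\{1-\varphi_1(u_t)\},$$
$$M_t=\min_{\beta^\circ\in U_0}\Big\{F(\beta^\circ)+\frac\Lambda2\|\beta^\circ-\beta_t\|^2_{D_t}\Big\}-F(\beta^*).$$
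We have $0\le M_t\le C\|\beta_t-\beta^*\|^2$. By compactness, $M_t$ is bounded away from zero when $\beta_t$ is outside any given neighborhood of $\beta^*$.

**Lemma B.1.** *The positive constants $A,\eta_0,\Lambda$ can be chosen so that the following hold. If $\beta\in U_0$, then*
$$\mathbb E_tf_{t+1}-f_t\ge c(p\wedge1)^2+c(p\wedge1)1\{|x|\le1/2\}-C\gamma. \tag{B.1}$$
*If $\beta\in U$ and $v\le1$, then*
$$\mathbb E_tW_{t+1}-W_t\le-c\gamma^{5/4}+Cv\,1\{|x|\le5/4\}, \tag{B.2}$$
$$\mathbb E_tM_{t+1}-M_t\le-\gamma\,\omega(\beta)+Cv^2, \tag{B.3}$$
*where $\omega\ge0$ is continuous on $U$ and vanishes only at $\beta^*$.*

*Proof.* For the first two inequalities take $s>0$; the other case is symmetric.

*Inequality (B.1).* Write $\tanh|u'|=\tanh u'+2\tanh\{(u')^-\}$. The drift of $\tanh u$ is at least $-C\gamma-C(p\wedge1)^2$. This follows from Taylor's formula if $p\le1$, and from boundedness otherwise.

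If $|x|\le1/2$, consider the event $\{X\le1/2,\ Z_0\le2\}$. On it, (A.2) gives $s'\le-c(v\wedge1)$. Hence $\mathbb E_t\tanh\{(u')^-\}\ge c(p\wedge1)$.

By Lemma A.3, the drift of $\varphi_1(u)$ is always at least $c(p\wedge1)^2-C\gamma$. Taking $A$ large proves (B.1).

*Inequality (B.2).* Write $|s'|=s'+2(s')^-$. By (A.2), the sign cannot change unless $|x|\le5/4$. Since $(s')^-\le CvZ$,
$$\mathbb E_t|s'|-|s|\le-c\gamma|s|+Cv^2+Cv\,1\{|x|\le5/4\}.$$
As $\ell_t$ decreases, the drift of the second term of $W$ is at most $-\eta_0\ell\{\mathbb E_t\varphi_1(u')-\varphi_1(u)\}$. There are two cases.

- If $|u|>u_0$, this is at most $C\eta_0\gamma^{5/4}$. Also $\gamma|s|\ge u_0\gamma^{5/4}$ and $v^2=O(\gamma^{3/2})$. A small $\eta_0$ gives (B.2).
- If $|u|\le u_0$, it is at most $-c\eta_0\ell(p\wedge1)^2$. For $p\le1$, half of this absorbs $Cv^2=C\ell^2p^2$. For $p>1$, we have $|x|\le5/4$ and $v^2\le v$. In both cases (B.2) follows from $\ell(p\wedge1)^2\ge\gamma^{5/4}$.

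*Inequality (B.3).* Let $\beta^\circ$ attain the minimum in $M_t$. Strong convexity of the proximal problem for $\theta$, together with $\|\theta'-\theta\|\le C\gamma Z$, gives
$$\|\theta'-\theta^\circ\|_{D'}^2\le\|\theta-\theta^\circ\|_{D'}^2-2\gamma\{G_\theta^\top(\theta-\theta^\circ)+g(\theta)-g(\theta^\circ)\}+C\gamma^2Z^2.$$
For each row, (A.1) gives
$$\|b'-b^\circ\|^2_{D'}=\|b-b^\circ\|^2_{D'}-2\gamma(b-b^\circ)^\top DPG_b+O(v^2Z^2).$$
The vector $\mathbb E_tDPG_b-\nabla_bh$ is a bounded multiple of $b$, and $b^\top(b-b^\circ)=\|b-b^\circ\|^2/2$. Summing over blocks, and using the smoothness of $h$ and $\|D'-D\|\le C\gamma$, we obtain
$$\mathbb E_t\|\beta'-\beta^\circ\|_{D'}^2\le(1+C_1\gamma)\|\beta-\beta^\circ\|_D^2-2\gamma\{F(\beta)-F(\beta^\circ)\}+Cv^2,$$
with $C_1$ independent of $\Lambda$.

Take $\Lambda=2C_1$. Minimality gives $F(\beta)-F(\beta^\circ)\ge C_1\|\beta-\beta^\circ\|_D^2$. Using $\beta^\circ$ as a competitor in $M_{t+1}$ yields
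$$\mathbb E_tM_{t+1}-M_t\le-C_1\gamma\{F(\beta)-F(\beta^\circ)\}+Cv^2.$$
This implies (B.3) with
$$\omega(\beta)=C_1\Big[F(\beta)-\min_{\tilde\beta\in U_0}\{F(\tilde\beta)+C_1c_2\|\tilde\beta-\beta\|^2\}\Big].$$
If $\omega(\beta)=0$ for some $\beta\in U$, then $\beta$ attains this minimum and is therefore stationary. Hence $\beta=\beta^*$. ∎

Fix $\epsilon\le1/4$ as in Lemma A.2(b), and so small that a step on the event of Lemma A.1(d) with $v\le4\epsilon$ has length at most $r_0/8$.

Fix a large $m$, condition on $\mathcal F_m$, and suppose that $\beta_m\in U$ and $v_m\le\epsilon$. For $n>m$, define
$$\tau=\inf\{t\ge m:\beta_t\notin U\text{ or }v_t>\epsilon\},\qquad \Gamma=\sum_{m\le t<n}\gamma_t^{5/4},$$
$$Q=\mathbb E\sum_{m\le t<\tau\wedge n}q_t,\qquad V=\mathbb E\sum_{m\le t\le\tau\wedge n}(v_t\wedge1)^2.$$

**Lemma B.2.** *We have*
$$Q\le C(\ell_m+\Gamma)/\log m, \tag{B.4}$$
$$V\le v_m^2+CQ+C\ell_m(1+\Gamma), \tag{B.5}$$
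$$\mathbb P(\tau\le n)\le C(\|\beta_m-\beta^*\|^2+V), \tag{B.6}$$
$$\Gamma\,\mathbb P(\tau>n)\le C(|s_m|+v_m+\ell_m+Q\log n). \tag{B.7}$$

*Proof.* Let $\tau_0\ge\tau$ be the exit time from $U_0$. Multiply (B.1) by $\ell_t$ and sum. Since $f_t$ is bounded and $\ell_t$ decreases, summation by parts gives
$$\mathbb E\sum_{m\le t<\tau_0\wedge(n+3)}\Big[\frac{(v_t\wedge\ell_t)^2}{\ell_t}+(v_t\wedge\ell_t)1\{|x_t|\le1/2\}\Big]\le C(\ell_m+\Gamma). \tag{B.8}$$

For $t<\tau$, apply Lemma A.2(b) to every integer power $w$ of $4$ in $[\gamma_t^{3/4},\gamma_t^{2/3}]$. This gives at least $c\log t$ disjoint events. On each of them, $t+3<\tau_0$, $|x_{t+3}|\le1/2$ and $v_{t+3}\wedge\ell_{t+3}\ge c\gamma_t/w$. The term of (B.8) with index $t+3$ thus has $\mathcal F_t$-conditional mean at least $cq_t\log t$. This proves (B.4).

For (B.5), use
$$(v\wedge1)^2\le(v\wedge\ell)^2+(v\wedge1)^21\{v>\ell\}.$$
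Bound the first term by (B.8), or by $\ell_m^2$ when $t=\tau$. Bound the second by (A.4) for $t>m$, noting that $\sum_{t\ge m}\gamma_t^4\le C\ell_m$.

By (B.3), $\mathbb EM_{\tau\wedge n}\le M_m+CV$. On $\{\tau\le n\}$, either $M_\tau\ge c$ or $v_\tau>\epsilon$. Markov's inequality gives (B.6).

For (B.7), sum (B.2) over $m\le t<\tau\wedge n$, and use $W\ge0$ and (A.3). ∎

**Lemma B.3.** *Let $\alpha\le4/5$. There are $r_1,\eta,C_0>0$ with the following property. Suppose $m$ is large, $\operatorname{dist}(\beta_m)\le r_1$ and $v_m\le r_1$. Then, with conditional probability at least $c/\log m$, the interval $[m,m+C_0\gamma_m^{-5/4}]$ contains at least $\eta/\gamma_m$ consecutive times with $|s_t|\ge\eta$.*

*Proof.* Replace $\beta^*$ by its sign version nearest to $\beta_m$. Let $n$ be the least integer with $\Gamma\ge1$. Then $\Gamma\le2$. Since $\gamma_t^{5/4}\ge c/t$, we have $n\le Cm$, and hence $n-m\le C\gamma_m^{-5/4}$.

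Take $r_1$ small. If $\mathbb P(\tau\le n)\ge1/2$, then (B.5) and (B.6) give $Q\ge c$. Otherwise, (B.7) gives $Q\ge c/\log m$. The latter bound therefore holds in both cases.

For $m\le t<n$, define
$$E_t=\{t<\tau,\ \|\beta_{t+3}-\beta^*\|\le5r_0/8,\ \epsilon<v_{t+3}\le4\epsilon\}.$$
Lemma A.2(b) with $w=\gamma_t/(4\epsilon)$ gives $\sum_t\mathbb P(E_t)\ge cQ$. At most three of these events can occur, because $E_t$ implies $t<\tau\le t+3$. So, with probability at least $c/\log m$, the iterates reach a state with $\|\beta-\beta^*\|\le5r_0/8$ and $\epsilon<v\le4\epsilon$ by time $n+2$.

Apply Lemma A.1(d) at the first such time. With probability at least $c$, the next iterate has $\|\beta-\beta^*\|\le3r_0/4$ and $|s|\ge2\eta_1$, for a constant $\eta_1\in(0,r_0/4]$.

Until the iterates have moved a further distance $\eta_1$, they remain in $U_0$ with $|s|\ge\eta_1$. Each such step has expected length at most $C\gamma_m/\eta_1$. By Markov's inequality, for a small $\eta\le\eta_1$ they move less than $\eta_1$ during $\lceil\eta/\gamma_m\rceil$ steps with probability at least $1/2$. ∎

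## Appendix C: Proofs of Theorems 4.1 and 4.2 and Proposition 4.4

We use two standard facts.

- *Robbins and Siegmund (1971).* If nonnegative adapted sequences satisfy $\mathbb E_tY_{t+1}\le Y_t-a_t+b_t$, then almost surely on $\{\sum b_t<\infty\}$, $Y_t$ converges and $\sum a_t<\infty$.
- *Lévy's conditional Borel–Cantelli lemma.* If $(\mathcal G_i)$ is a filtration and $E_i\in\mathcal G_{i+1}$, then almost surely the $E_i$ occur infinitely often if and only if $\sum\mathbb P(E_i\mid\mathcal G_i)=\infty$.

**Proof of Theorem 4.1(a).** Take $r$ small compared with $r_1$ and $\eta$. Let $E$ be the event that $\operatorname{dist}(\beta_t)\le r$ for all large $t$.

If $\operatorname{dist}(\beta_t)\le r$ and $v_t>r_1$, Lemma A.1(d) gives $|s_{t+1}|>r$ with conditional probability at least $c$. By Lévy's lemma, almost surely on $E$ we have $v_t\le r_1$ for all large $t$.

Let $m_i=R^i$, with the integer $R$ so large that $m_i+C_0\gamma_{m_i}^{-5/4}\le m_{i+1}$. This is possible because $\alpha\le4/5$. On $E$, for all large $i$, Lemma B.3 gives conditional probability at least $c/i$ that $|s_t|\ge\eta>r$ for some $t\in[m_i,m_{i+1}]$. Since $\sum1/i=\infty$, this happens infinitely often. Hence $\mathbb P(E)=0$. ∎

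**Proof of Theorem 4.1(b).** Now $\sum_t\gamma_t^{5/4}<\infty$. Letting $n\to\infty$ in (B.4)–(B.6) gives $\mathbb E\sum_{m\le t<\tau}v_t^2<\infty$ and
$$\mathbb P(\tau<\infty)\le C(\|\beta_m-\beta^*\|^2+v_m^2)+o(1)\qquad(m\to\infty).$$
Apply the Robbins–Siegmund theorem to (B.3), stopped at $\tau$. On $\{\tau=\infty\}$, $M_t$ converges and $\sum\gamma_t\omega(\beta_t)<\infty$. Since $\sum\gamma_t=\infty$, a subsequence of $\beta_t$ tends to $\beta^*$. Thus $M_t\to0$, and so $\beta_t\to\beta^*$. ∎

**Proof of Theorem 4.2.** Call $t$ *ready* if $\operatorname{dist}(\beta_t)\le r_1$ and $v_t\le r_1$.

On the event in the theorem, the times with $\operatorname{dist}(\beta_t)>a$ have density zero for every $a>0$. A time with $\operatorname{dist}(\beta_t)\le r_1$ and $v_t>r_1$ is followed by $|s_{t+1}|\ge cr_1$ with conditional probability at least $c$. By the strong law for bounded martingale differences, these times also have density zero. Hence the ready times have density one.

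Fix $n$, and put $T=\lceil C_0\gamma_n^{-5/4}\rceil=o(n)$ and $I=\lfloor n/(4T+4)\rfloor$. Within $[n/2,n-T]$, let $m_1$ be the first ready time, and let $m_{i+1}$ be the first ready time after $m_i+T$. Call trial $i$ a success if the event of Lemma B.3 occurs for $m=m_i$, or if $m_i$ does not exist.

Each trial succeeds with conditional probability at least $c/\log n$. The number of successes among the first $I$ trials therefore dominates a binomial variable. By Chernoff's bound, it is below $cI/(2\log n)$ with probability at most $\exp\{-cI/(8\log n)\}$. This is summable in $n$, because $I\asymp n^{1-5\alpha/4}$.

On the event in the theorem, for large $n$ the interval $[n/2,n-T]$ has at least $n/4$ ready times, so all $I$ trials exist. Each success contributes at least $c/\gamma_n$ to $\sum_{t\le n}s_t^2$. Thus, almost surely on that event,
$$\frac1n\sum_{t\le n}s_t^2\ge c\,\frac{\gamma_n^{1/4}}{\log n}\quad\text{for all large }n. \tag{C.1}$$

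Let $b^*$ be the last row of any $B^*S$, and let $b_t$ be the last row of $B_t$. Both have unit length, so
$$\|\bar b_n-b^*\|\ge1-b^{*\top}\bar b_n=\frac1{2n}\sum_{t\le n}\|b_t-b^*\|^2\ge\frac1{2n}\sum_{t\le n}s_t^2.$$
By H3 there is $\nu$ with $B^{*\top}\nu=0$ and $\nu_K=1$. The last coordinate of $B_t^\top\nu$ is $s_t$, so $\nu^\top(\bar\Sigma_n-\Sigma^*)\nu\ge n^{-1}\sum_{t\le n}s_t^2$. Both claims now follow from (C.1). ∎

**Proof of Proposition 4.4.** Differentiating (2.1) under the integral shows that the new gradient is unbiased. Its norm is at most $CZ$ on $U_0$. The proofs of (A.1) and (B.3) therefore apply with $\gamma$ in place of $v$.

The probability of ever leaving $U$ is then at most $C(M_m+\sum_{t\ge m}\gamma_t^2)$. On the complementary event, convergence follows as in Theorem 4.1(b). ∎

## Appendix D: Proof of Theorem 4.3

Here $\mathcal B$ is compact, $|b_{11}|=1$ and $s^2=1-\rho^2$. Conditions H3–H5 hold at the points with $\rho=1$, with $\kappa=-h_0'(1)$. Theorem 4.1(a) gives non-convergence for $\alpha\le4/5$.

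Apart from the sign of $\kappa_t$, Lemmas A.1–A.3 and inequality (B.1) used only compactness and the lower bound on $|b_{kk}|$ for $k<K$. They now hold on all of $\mathcal B$.

**Step 1: The total size of the steps.** The proof of (B.4), without stopping, gives
$$\sum_{m\le t<n}\mathbb E\big[q_t1\{v_t\le\epsilon\}\big]\le C(\ell_m+\Gamma)/\log m.$$
Also $q_t1\{v_t>\epsilon\}\le C\gamma_t(v_t\wedge1)^2$. Insert these bounds in the proof of (B.5). For large $m$ the second can be absorbed on the left, which gives
$$\sum_{m\le t<n}\mathbb E(v_t\wedge1)^2\le C(1+\Gamma/\log m). \tag{D.1}$$

**Step 2: The drift of $\rho$.** In (A.1), $P=0$ for the first row. For the second row, $P=ee^\top/(e^\top De)$ with $e=(-s,b_{21})^\top$, and $e^\top\nabla_{b_2}h=-sb_{11}h_0'(\rho)$. Hence $\kappa_t=-\rho h_0'(\rho)/(e^\top De)$, and
$$\mathbb E_t\rho'-\rho\ge c\gamma s^2-C(v\wedge1)^2,\qquad\mathbb E_t|\rho'-\rho|^6\le C(v\wedge1)^6. \tag{D.2}$$
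For $v>1$ these bounds are trivial.

**Step 3: The time spent near $\rho=-1$.** For a large constant $A_1$, define
$$\Psi_t(\rho)=1\{\rho<0\}\log\frac{1+A_1^2\ell_t^2}{s^2+A_1^2\ell_t^2},\qquad 0\le\Psi_t\le C\log t.$$

Suppose first that $\rho\le-1/2$, so that $\kappa_t\le-c$. Apply Lemma A.3 to $\varphi(u)=\log(A_1^2+u^2)$. The main term in braces is
$$\frac{2|\kappa_t|u^2}{A_1^2+u^2}+\frac{\sigma_t^2(A_1^2-u^2)}{u^2(A_1^2+u^2)^2}.$$
For $|u|\ge A_1$ this is at least $c-C/A_1^4$, which is positive for large $A_1$. For $u_0<|u|<A_1$ it is also bounded below by a positive constant. Since $1/t=o(\gamma)$, the drift of $\varphi(u)$ is at least $c\gamma$ for all $u$.

Now $\Psi_t\le\log(\ell_t^{-2}+A_1^2)-\varphi(u_t)$, with equality when $\rho_t<0$. The first term changes by $O(1/t)$ per step. Therefore
$$\mathbb E_t\Psi_{t+1}(\rho')-\Psi_t(\rho)\le-c\gamma\qquad(\rho\le-1/2). \tag{D.3}$$

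Suppose next that $\rho>-1/2$. On $[-3/4,1]$, the function $\Psi_{t+1}$ is nonincreasing and has a uniformly Lipschitz derivative. Also $\Psi_{t+1}(\rho)-\Psi_t(\rho)\le C\gamma s^2$. By Taylor's formula and (D.2), the drift of $\Psi$ is at most
$$C\gamma s^2+C(v\wedge1)^2+\mathbb E_t\big[\Psi_{t+1}(\rho')1\{\rho'<-3/4\}\big].$$
The event $\{\rho'<-3/4\}$ has probability at most $C(v\wedge1)^6$. Moreover,
$$\mathbb E_t\Psi_{t+1}(\rho')^2\le C\{1+|\log(v\wedge1)|\}^2.$$
For $|x|\le2$, this follows from $\Psi_{t+1}\le C+2|\log(|s'|\vee\ell')|$ and the tail bound in Lemma A.2(a). For $|x|>2$, it follows from $v\le C\sqrt\gamma$ and $\Psi_{t+1}\le C\log t$. The Cauchy–Schwarz inequality now gives
$$\mathbb E_t\Psi_{t+1}(\rho')-\Psi_t(\rho)\le C\gamma s^2+C(v\wedge1)^2\qquad(\rho>-1/2). \tag{D.4}$$

**Step 4: Conclusion.** For $\rho>-1/2$ we have $1-\rho\le2s^2$. By (D.2)–(D.4), for large $A_2$ the drift of $A_2(1-\rho_t)+\Psi_t(\rho_t)$ is everywhere at most $-c\gamma(1-\rho)+C(v\wedge1)^2$. With (D.1), this gives
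$$\sum_{m\le t<n}\gamma_t\,\mathbb E(1-\rho_t)\le C\log m+C\Gamma/\log m. \tag{D.5}$$

Let $\alpha>4/5$. By (D.1), (D.2) and the Robbins–Siegmund theorem, $1-\rho_t$ converges almost surely. By (D.5) its limit is zero.

Let $\alpha<4/5$. Taking $n=2m$ in (D.5) gives
$$\sum_{m\le t<2m}\mathbb E(1-\rho_t)\le Cm\gamma_m^{1/4}/\log m.$$
Summing over dyadic blocks gives $\mathbb E(1-\bar\rho_n)\le C\gamma_n^{1/4}/\log n$. This bound is summable along $n=2^i$. Since $1-\rho_t\ge0$, it follows that $\bar\rho_n\to1$ almost surely.

Finally, $\operatorname{dist}(\beta)^2\le2(1-\rho)$, so the event in Theorem 4.2 has probability one. Since $s^2\le2(1-\rho)$, inequality (C.1) and Fatou's lemma give the matching lower bound. ∎
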